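# Exact Breakdown Analysis for Instrumental Variables When Independence, Monotonicity and Exclusion May All Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the sharp identified set for the Local Average Treatment Effect (LATE) when the instrument is confounded, some units are defiers, and some units violate the exclusion restriction. The outcome is any bounded variable and the covariates are unrestricted. The bounds come from maximizing the mean of an explicit score over three scalars per instrument arm and covariate value, and over two common prices. For binary outcomes under exclusion, I obtain the exact breakdown frontier between confounding and defiers in closed form, and show that it can jump. With discrete covariates, I give confidence sets that are valid in finite samples simultaneously over all three relaxations. Their excess length is of order $N^{-1/2}$ under a finite-crossing condition. The identification result extends to multivalued instruments and treatments.

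## 1 Introduction

The Wald ratio is an average effect for compliers when the instrument satisfies independence, monotonicity and exclusion (Imbens and Angrist, 1994). With observational data, an instrument that is doubtful on one of these counts is often doubtful on the others. A sensitivity analysis should therefore let all three fail together.

Picchetti (2025) relaxes the first to *c-dependence*, keeps the other two, and takes the outcome to be binary. His main identification result, Theorem 3, divides a bound on the reduced form by a bound on the first stage and states that the resulting interval is sharp. Picchetti (2026) adds defiers, and observes that such ratios are generally not sharp when $c>0$. This leaves the identified set and the exact breakdown frontier undetermined.

I determine both, in a larger model. Theorem 1 gives the sharp set under simultaneous violations of all three assumptions, for any bounded outcome. It needs no relevance condition, and it also detects when the data refute the model. The argument splits the population by realized assignment. Within each arm, the problem is to transport the observed distribution to a counterfactual one whose density lies in a known band.

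Theorem 2 solves the binary-outcome problem with defiers in closed form. Whatever the distribution of covariates, only four shadow prices for a defier need to be checked, and only two for a conclusion about the sign. An example shows that the interval of Picchetti (2025) can both include impossible values and omit possible ones. It also shows that a sign conclusion may survive any share of defiers when the existing frontier tolerates only 15%.

Theorem 3 provides finite-sample inference, and Theorem 4 covers multivalued instruments and treatments.

**Related Literature:** Three lines of work are relevant. The first relaxes instrument validity. Besides the two papers above, Richardson and Robins (2010) and Noack (2021) bound complier effects given a share of defiers, with an independent and excluded instrument. Duarte (2026) gives closed forms for the binary model under either a defier budget or an exclusion budget, and treats combined relaxations of discrete models by polynomial programming. I use the same two budgets. Diegert, Masten and Poirier (2026) allow $c$-dependence and continuous outcomes, but do not model potential treatments or study the LATE. Bounding the mass of unaffected units by the overlap of two densities is an idea I take from Kitagawa (2015) and Kwon and Roth (2024).

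The second is breakdown analysis (Horowitz and Manski, 1995; Masten and Poirier, 2020). The notion of $c$-dependence is due to Masten and Poirier (2018). Inference in Masten and Poirier (2020) and Picchetti (2025, 2026) is asymptotic. Mine optimizes over a neighborhood of the empirical distribution, following Donoho (1988).

The third is convex duality in partial identification (Beresteanu, Molchanov and Molinari, 2011; Dorn and Guo, 2023; Ji, Lei and Spector, 2023). The duality principle is standard, as is the linearization of a ratio (Dinkelbach, 1967). What is new here is the exact reduction of the three-way problem, its explicit solution, and the consequences for frontiers and inference.

**Outline of the paper:** Section 2 sets up the model. Sections 3 and 4 treat identification and breakdown, and Section 5 works through an example. Section 6 covers inference, Section 7 the multivalued case, and Section 8 concludes. Appendix A proves the results, using the lemmas in Appendix B.

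## 2 Framework

The instrument $Z$ and the potential treatments $D(0),D(1)$ are binary. Potential outcomes $Y(d,z)$ lie in a known Borel set $\mathcal Y\subset[0,1]$ containing 0 and 1, and $X$ is a vector of covariates. Call $W_z=(Y(D(z),z),D(z))$ the *state* under assignment $z$. We observe $Z$, $X$ and $(Y,D)=W_Z$, with law $P$. Expectations without a subscript are taken under $P$, and $p_{z|x}=P(Z=z\mid X=x)$.

A *latent law* $Q$ is a joint distribution of $Z$, $X$ and all potential quantities. Define the events
$$\mathrm{co}=\{D(1)>D(0)\},\quad \mathrm{df}=\{D(1)<D(0)\},\quad \mathrm{ex}=\{Y(d,0)\ne Y(d,1)\text{ for some }d\}.$$
The target is
$$\tau(Q)=E_Q[\Delta\mid \mathrm{co}],\qquad \Delta=Y(1,Z)-Y(0,Z).$$
It holds the instrument at its realized value, as in Duarte (2026), and is the usual LATE under exclusion. The sensitivity parameters are $c,\delta,\varepsilon\in[0,1]$.

**Assumption 1:** For some $\rho>0$, $p_{z|X}\ge c+\rho$ almost surely for each $z$.

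**Assumption 2:** For each $z$, $|Q(Z=1\mid W_z,X)-p_{1|X}|\le c$ almost surely.

Assumption 2 is the joint $c$-dependence condition of Picchetti (2025, Assumption 9). With finitely many covariate values, Assumption 1 is the first half of his Assumption 8.

**Assumption 3:** $Q(\mathrm{df})\le\delta$.

**Assumption 4:** $Q(\mathrm{ex})\le\varepsilon$.

Let $\mathcal Q$ be the set of latent laws that generate $P$ and satisfy Assumptions 2–4. The model is *refuted* if $\mathcal Q$ is empty. The sharp identified set and the smallest complier share are
$$\Theta=\{\tau(Q):Q\in\mathcal Q,\ Q(\mathrm{co})>0\},\qquad \pi^{LB}=\inf_{Q\in\mathcal Q}Q(\mathrm{co}).$$
The setting of Picchetti (2025) is $\mathcal Y=\{0,1\}$ and $\delta=\varepsilon=0$.

## 3 Partial Identification with Bounded Outcomes

Fix an *arm* $\{Z=s\}$. For its units, $W_s$ is factual and $W_{1-s}$ is counterfactual. Recode a state $(y,d)$ as
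$$(R,T)=(y,d)\ \text{ if }s=1,\qquad (R,T)=(1-y,1-d)\ \text{ if }s=0.$$
A unit is a *stayer* if $W_0=W_1$. Otherwise it is a *mover of kind* $(t,t')$, where $t$ and $t'$ are its factual and counterfactual values of $T$. In both arms, compliers are of kind $(1,0)$ and defiers of kind $(0,1)$. The other two kinds violate exclusion.

Define the observable quantities
$$f_s=P(Z=s\mid Y,D,X),\qquad l_s=\frac{p_{s|X}-c}{p_{1-s|X}+c},\qquad u_s=\frac{p_{s|X}+c}{p_{1-s|X}-c},$$
and put $L_s=l_sf_{1-s}$ and $U_s=u_sf_{1-s}$.

**Definition:** A *plan* for arm $s$ consists of nonnegative measurable functions $\sigma,e,a_{tt'},b_{tt'}$ of $(Y,D,X)$, for $t,t'\in\{0,1\}$, such that almost surely
$$
\begin{gathered}
a_{tt'}=0\text{ unless }T=t,\qquad b_{tt'}=0\text{ unless }T=t',\qquad e\le b_{10},\\
\sigma+\sum a_{tt'}=f_s,\qquad L_s\le\sigma+\sum b_{tt'}\le U_s,
\end{gathered}\tag{1}
$$
$$E[a_{tt'}\mid X]=E[b_{tt'}\mid X].\tag{2}$$

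Here $\sigma$ is the density of stayers, and $a_{tt'}$ and $b_{tt'}$ are the factual and counterfactual densities of movers. The function $e$ marks compliers who violate exclusion. For a pair of plans, one per arm, set
$$
\begin{aligned}
\pi_{\rm co}&=\sum_sE[a_{10}], &\pi_{\rm ex}&=\sum_sE[b_{00}+b_{11}+e],\\
\pi_{\rm df}&=\sum_sE[b_{01}], & n&=\sum_sE[Ra_{10}-R(b_{10}-e)-e],
\end{aligned}
$$
where the arm index is suppressed.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) Every latent law that generates $P$ and satisfies Assumption 2 yields a pair of plans with $\pi_{\rm co}=Q(\mathrm{co})$, $\pi_{\rm df}=Q(\mathrm{df})$, $\pi_{\rm ex}\le Q(\mathrm{ex})$ and $n\le E_Q[\Delta\mathbf 1_{\rm co}]$.*

*(b) Every pair of plans yields such a latent law with $Q(\mathrm{co})=\pi_{\rm co}$, $Q(\mathrm{df})=\pi_{\rm df}$, $Q(\mathrm{ex})\le\pi_{\rm ex}$ and $E_Q[\Delta\mathbf 1_{\rm co}]=n$.*

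Arms and covariate values therefore constrain one another only through the two budgets.

### 3.1 First Stage

Write $\langle h\rangle_t=E[h\mathbf 1\{T=t\}\mid X]$ and $h_+=\max(h,0)$.

**Proposition 1.** *Suppose Assumption 1 holds. Nonnegative measurable functions $m_{tt'}(X)$ equal $E[a_{tt'}\mid X]$ for some plan for arm $s$ if and only if, almost surely and for $t=0,1$,*
$$
\begin{gathered}
\langle(f_s-U_s)_+\rangle_t\le m_{t0}+m_{t1}\le\langle f_s\rangle_t,\qquad
\langle(L_s-f_s)_+\rangle_t\le m_{0t}+m_{1t},\\
\langle L_s\rangle_t\le\langle f_s\rangle_t+m_{1-t,t}-m_{t,1-t}\le\langle U_s\rangle_t .
\end{gathered}\tag{3}
$$
*Hence the model is unrefuted exactly when (3) has solutions in both arms with $\sum_sE[m_{01}]\le\delta$ and $\sum_sE[m_{00}+m_{11}]\le\varepsilon$. The values of $\sum_sE[m_{10}]$ over these solutions form the sharp identified set for the complier share.*

At $c=\delta=\varepsilon=0$, these conditions reduce to the density inequalities tested by Kitagawa (2015).

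### 3.2 Reduced Form for Compliers

The numerator and denominator of the LATE depend on the same plan, so they must be bounded together. For a threshold $\mu$, define
$$\Psi(\mu)=\inf_{Q\in\mathcal Q}E_Q[(\Delta-\mu)\mathbf 1_{\rm co}],$$
with $\inf\emptyset=+\infty$.

Let $\kappa\ge0$ be the price of a defier and $\eta\ge0$ the price of an exclusion violation. For $(\alpha,\beta,\gamma)\in\mathbb R^3$, define the cost $A$ of leaving a state and the cost $B$ of entering it:
$$
(A,B)=\begin{cases}
\big(\min\{R-\mu+\alpha,\ \gamma\},\ \ \min\{\kappa-\beta,\ \eta-\gamma\}\big)&\text{if }T=1,\\[2pt]
\big(\beta,\ \ \min\{-R-\alpha,\ \eta-1-\alpha,\ \eta-\beta\}\big)&\text{if }T=0.
\end{cases}\tag{4}
$$
Let $k_s=+\infty$ if $f_s>p_{s|X}+c$, let $k_s=-\infty$ if $f_s<p_{s|X}-c$, and let $k_s=0$ otherwise. Put
$$\phi=\min\{A,\max(-B,k_s)\},\qquad \psi=\min\{B,\max(-A,-k_s)\}.\tag{5}$$
The *score* for arm $s$ is
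$$S_s=\mathbf 1\{Z=s\}\,\phi+\mathbf 1\{Z\ne s\}\min\{l_s\psi,\ u_s\psi\}.$$

### 3.3 Local Average Treatment Effect

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $\mu$,*
$$\Psi(\mu)=\sup_{\kappa,\eta\ge0}\Big\{\sum_{s=0}^1E\Big[\sup_{\alpha,\beta,\gamma}E[S_s\mid X]\Big]-\kappa\delta-\eta\varepsilon\Big\}.\tag{6}$$
*The function $E[S_s\mid X]$ is jointly concave in $(\alpha,\beta,\gamma,\kappa,\eta)$. The right side of (6) is $+\infty$ exactly when the model is refuted. Otherwise the infimum defining $\Psi(\mu)$ is attained.*

*(b) If $\Theta$ is nonempty, it is an interval with lower endpoint*
$$\tau^{LB}=\max\{\mu:\Psi(\mu)\ge0\}.$$
*Its upper endpoint $\tau^{UB}$ is minus the lower endpoint for the outcome $1-Y$. If also $\pi^{LB}>0$, then $\Theta=[\tau^{LB},\tau^{UB}]$ and $\tau^{LB}$ is the unique root of $\Psi$.*

*(c) When $\varepsilon=0$, one may drop $\eta$ and $\gamma$ and replace (4) by*
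$$(A,B)=(R-\mu+\alpha,\ \kappa-\beta)\ \text{ if }T=1,\qquad (A,B)=(\beta,\ -R-\alpha)\ \text{ if }T=0.\tag{7}$$

The number of multipliers does not depend on the outcome support. Moreover, the score depends on $f_s$ only through whether it lies above, inside or below the interval $p_{s|X}\pm c$. Section 6 relies on both facts.

## 4 Breakdown Analysis

The robust region for the conclusion $\tau\ge\mu$ collects the unrefuted sensitivity parameters at which no admissible law contradicts that conclusion. By Theorem 1, over the range of $c$ allowed by Assumption 1 it is exactly
$$RR(\mu)=\{(c,\delta,\varepsilon):0\le\Psi(\mu)<\infty\}.$$

For binary outcomes under exclusion, the optimization can be carried out explicitly. Let $\Lambda(\mu)=\{0,\ \mu_+,\ 1,\ 1+\mu\}$. Let $\mathcal I(\mu,\kappa)$ be the finite set of points where two nonparallel lines from the following list meet:
$$\alpha\in\{\mu-1,\mu,-1,0\},\qquad\beta\in\{0,\kappa\},\qquad\alpha-\beta\in\{\mu-1-\kappa,\ \mu-\kappa,\ -1,\ 0\}.\tag{8}$$
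Using the costs (7), define
$$V(\mu,\kappa)=\sum_sE\Big[\max_{(\alpha,\beta)\in\mathcal I(\mu,\kappa)}E[S_s\mid X]\Big].$$

**Theorem 2.** *Suppose Assumption 1 holds, $\mathcal Y=\{0,1\}$, $\varepsilon=0$, and the model is unrefuted. For $\mu\in[-1,1]$,*
$$\Psi(\mu)=\max_{\kappa\in\Lambda(\mu)}\{V(\mu,\kappa)-\kappa\delta\}.$$
*Consequently $(c,\delta,0)\in RR(\mu)$ if and only if $\delta\le BF(c,\mu)$, where*
$$BF(c,\mu)=\begin{cases}1&\text{if }V(\mu,0)\ge0,\\ \max_{\kappa\in\Lambda(\mu),\,\kappa>0}V(\mu,\kappa)/\kappa&\text{otherwise.}\end{cases}$$
*In particular, $BF(c,0)$ equals $1$ if $V(0,0)\ge0$ and $V(0,1)$ otherwise.*

For the sign conclusion, the points to check are
$$
\begin{aligned}
\mathcal I(0,0)&=\{(0,0),(-1,0),(0,1),(-1,-1)\},\\
\mathcal I(0,1)&=\mathcal I(0,0)\cup\{(-1,1),(0,2),(-2,0),(1,1)\}.
\end{aligned}
$$
Write $f^{rt}=E[f_s\mathbf 1\{R=r,T=t\}\mid X]$, and define $L^{rt}$ and $U^{rt}$ likewise. The four terms inside the maximum in $V(0,0)$ are, in order,
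$$
\begin{gathered}
(f^{11}-U^{11})_+-U^{10},\qquad\qquad (L^{00}-f^{00})_+-f^{01},\\
f^{11}-U^{11}+f^{10}-U^{10}-U^{01}+(f^{00}-U^{00})_+,\\
L^{00}-f^{00}+L^{01}-f^{01}-f^{10}+(L^{11}-f^{11})_+ .
\end{gathered}
$$
Thus $V(0,0)\ge0$ is an explicit necessary and sufficient condition for concluding $\tau\ge0$ with no monotonicity assumption at all.

## 5 Numerical Illustration

Take $P(Z=1)=1/2$, no covariates, and the following distributions of $(Y,D)$ given $Z$, in percent.

| $(y,d)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $Z=1$ | 34 | 6 | 30 | 30 |
| $Z=0$ | 64 | 6 | 24 | 6 |

These data are compatible with a valid instrument, and the Wald ratio is 0.8. Assumption 2 says that the law of $W_z$ given $Z=1-z$ is, cell by cell, within a factor $u=(1+2c)/(1-2c)$ of row $z$.

First let $c=0.1$ and $\delta=\varepsilon=0$, so that $u=3/2$. Take $(66,9,16,9)$ as the law of $W_0$ given $Z=1$, and $(31,4,45,20)$ as the law of $W_1$ given $Z=0$. Matching equal states and pairing the remainder as compliers gives an admissible law with $\tau=3/7$. These choices minimize
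$$E_Q[Y(D(1),1)-\mu D(1)]-E_Q[Y(D(0),0)-\mu D(0)]$$
cell by cell for every $\mu\in[0,1]$, so $\tau^{LB}=3/7$. The choices $(58,6,30,6)$ and $(40,6,24,30)$ give $\tau=1$. The comparison is as follows.

| Outcome | Sharp set | Picchetti (2025, Theorem 3) |
|---|---|---|
| $Y$ | $[3/7,\ 1]$ | $[0.3,\ 2.8]$ |
| $1-Y$ | $[-1,\ -3/7]$ | $[-61/75,\ 8/15]$ |

The assumptions of that theorem hold here. In the second row its interval omits the attainable value $-1$, and it also misses that the sign is identified.

Now allow defiers, with outcome $Y$. For $u\le3$, using the point $(0,0)$ in arm 1 and $(-1,0)$ in arm 0 gives
$$V(0,0)\ge(18-12u+30/u)/200,$$
which is nonnegative for $u\le5/2$. For $5/2<u\le3$, comparing the four terms shows that this is an equality, so $V(0,0)<0$. On that range the maxima in $V(0,1)$ occur at $(0,1)$ in arm 1 and $(-1,0)$ in arm 0, giving $V(0,1)=(24-12u+36/u)/200$. Therefore
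$$BF(c,0)=\begin{cases}1&\text{if }c\le3/14,\\[2pt] \dfrac{0.36}{1+2c}-\dfrac{0.12}{1-2c}&\text{if }3/14<c\le1/4.\end{cases}$$
The exact frontier drops from 1 to 0.042 at $c=3/14$. At $c=0.1$ it places no limit on defiers, whereas the frontier of Picchetti (2026) allows a share of 0.15.

## 6 Estimation and Inference

Plug-in methods face two obstacles. The frontier can jump, and with a continuous outcome the sample analogue of $f_s$ takes only the values 0 and 1. I instead optimize over all distributions close to the empirical one.

**Assumption 5:** The data are $N$ independent draws from $P$, and $X$ has a known support of $K$ points with probabilities $q_x\ge\underline q>0$.

Order the values of $(X,Z,D,Y)$ lexicographically. Let $\|P-P'\|$ be the supremum of $|P(I)-P'(I)|$ over intervals $I$ in this order. For a level $\zeta\in(0,1)$, put
$$r_N=\sqrt{2\log(2/\zeta)/N}.$$
Hats denote sample analogues. Let $\widehat{\mathcal Q}$ consist of the latent laws that satisfy Assumptions 3 and 4, generate an observable law within $r_N$ of $\widehat P$, and obey
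$$|Q(Z=1\mid W_z,X=x)-\widehat p_{1|x}|\le c+r_N/\widehat q_x$$
for each $z$ and each $x$ with $\widehat q_x>0$. The confidence set is
$$\widehat\Theta=\{\tau(Q):Q\in\widehat{\mathcal Q},\ Q(\mathrm{co})>0\}.$$

Its precision depends on how often $f_1$ crosses $p_{1|X}\pm c$. Let $\omega_J$ be the infimum of $P(\tilde k\ne k_1)$ over functions $\tilde k(y,d,x)\in\{-\infty,0,\infty\}$ that, for each $(d,x)$, are piecewise constant in $y$ on at most $J+1$ intervals.

**Theorem 3.** *Suppose Assumption 5 holds. For every $N$, with probability at least $1-\zeta$, the following statements hold simultaneously for all $(c,\delta,\varepsilon)$.*

*(a) $\mathcal Q\subset\widehat{\mathcal Q}$, and hence $\Theta\subset\widehat\Theta$.*

*(b) If Assumption 1 holds, the model is unrefuted, $\pi^{LB}>0$ and $r_N\le\rho\underline q/8$, then*
$$\widehat\Theta\subset[\tau^{LB}-w_N,\ \tau^{UB}+w_N],\qquad w_N=\frac{C}{\pi^{LB}}\inf_{J\ge0}\{(J+1)r_N+\omega_J\},$$
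*where $C$ depends only on $K$ and $\rho$.*

Part (a) requires no instrument strength. A researcher may search over $\mu$ and all three sensitivity parameters, and report $\tau\ge\mu$ wherever $\widehat\Theta\subset[\mu,1]$, with total error probability at most $\zeta$.

Borel sets can be approximated in measure by finite unions of intervals. Thus $\omega_J\to0$, and $w_N\to0$ for every $P$ covered by (b). If the number of crossings is finite, as it is for binary outcomes, then $w_N=O(N^{-1/2})$. The procedure does not use that number. The bound also holds on the boundary of the unrefuted region.

For computation, take a finite subset of $\mathcal Y$ containing the sample outcomes and a $1/N$-net. Move every potential outcome to its nearest point in this subset, breaking ties downward. This map is monotone and fixes $\widehat P$, and coarsening preserves the other restrictions. It therefore sends $\widehat{\mathcal Q}$ into itself and changes $\tau$ by at most $2/N$. Up to that error, each endpoint of $\widehat\Theta$ is a linear-fractional program in $O(NK)$ stayer and mover masses.

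## 7 Partial Identification with Multivalued Instruments and Treatments

Let $Z$ and $D$ now take values in arbitrary finite sets, and write $\mathbf D=(D(z))_z$ for the response type. Assumption 2 becomes $|Q(Z=s\mid W_z,X)-p_{s|X}|\le c$ for all $s,z$. Assumption 3 becomes $Q(\mathbf D\notin\mathcal T)\le\delta$, where $\mathcal T$ is any set of baseline types, such as the monotone ones. The event $\mathrm{ex}$ is that some $Y(d,\cdot)$ is not constant.

For treatments $d_1\ne d_0$ and any set of types $\mathcal G$, put $\Delta=Y(d_1,Z)-Y(d_0,Z)$ and replace the event $\mathrm{co}$ by $\{\mathbf D\in\mathcal G\}$. Taking all types gives the average treatment effect.

A *class* $j=(s,\mathbf t,v)$ records the arm, the response type and the indicator $v$ of $\mathrm{ex}$. For nonnegative numbers $m_{jz}$, put
$$g_{szd}=\sum_{\mathbf t:\,\mathbf t(z)=d}\ \sum_v m_{(s,\mathbf t,v),z}.$$
Let $\mathcal P(Y,X)$ be the set of $m\ge0$ satisfying
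$$
\begin{gathered}
m_{jz}=m_{jz'}\quad\text{if }v=0\text{ and }\mathbf t(z)=\mathbf t(z'),\\
g_{zzd}=P(Z=z,D=d\mid Y,X),\qquad \Big|g_{szd}-p_{s|X}\sum_{s'}g_{s'zd}\Big|\le c\sum_{s'}g_{s'zd}.
\end{gathered}
$$
Call $d$ *linked* in class $j$ if $\mathbf t(z)=d$ for some $z$, where $z=s$ is required when $v=1$. Set $m_j[d]=m_{jz}$ in that case, and $m_j[d]=0$ otherwise. Finally, define
$$
\begin{aligned}
\mathcal L(m)=\sum_j\Big\{&\mathbf 1\{\mathbf t\in\mathcal G\}\big(Ym_j[d_1]+(1-Y)m_j[d_0]-(1+\mu)m_{js}\big)\\
&+\big(\kappa\mathbf 1\{\mathbf t\notin\mathcal T\}+\eta v\big)m_{js}+\sum_z\lambda_{jz}(m_{jz}-m_{js})\Big\}.
\end{aligned}
$$

**Theorem 4.** *Suppose Assumption 1 holds. Then*
$$\Psi(\mu)=\sup_{\kappa,\eta\ge0}\Big\{E\Big[\sup_\lambda E\Big[\min_{m\in\mathcal P(Y,X)}\mathcal L(m)\,\Big|\,X\Big]\Big]-\kappa\delta-\eta\varepsilon\Big\},$$
*and the conclusions of Theorem 1(b) hold.*

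The inner minimum is now a finite linear program. Its size is independent of the outcome support, though exponential in the number of instrument values.

## 8 Conclusion

The LATE has an exactly computable identified set when independence, monotonicity and exclusion are relaxed together. Bounding its numerator and denominator jointly can change the answer qualitatively, as the discontinuous frontier shows.

The results have three limits. Sharpness refers to Assumption 2, which restricts one state at a time. Under the stronger assumption of $c$-dependence with all potential quantities at once, the bounds remain valid but need not be sharp. The identification results require $c$ to stay below the propensity scores. The confidence sets require discrete covariates and are conservative, and I have not optimized the constant $C$.

## Appendix A

Conditional expectations given $X$ are computed from a fixed regular conditional distribution.

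### Proof of Lemma 1

Densities are taken with respect to the law of $(Y,D,X)$. Let $G$ and $F$ be the laws of $(W_{1-s},X)$ restricted to $\{Z=s\}$ and to $\{Z=1-s\}$. The measure $F$ is observed and has density $f_{1-s}$. Assumption 2 for $z=1-s$ is equivalent to
$$(p_{s|X}-c)(G+F)\le G\le(p_{s|X}+c)(G+F).$$
By Assumption 1, this holds exactly when $G$ has a density between $L_s$ and $U_s$.

(a) Within arm $s$, let $\sigma$ be the density of $(W_s,X)$ restricted to stayers. Let $a_{tt'}$ and $b_{tt'}$ be the densities of $(W_s,X)$ and $(W_{1-s},X)$ restricted to movers of kind $(t,t')$. Let $e$ be the density of $(W_{1-s},X)$ restricted to $\mathrm{co}\cap\mathrm{ex}$. Then (1) and (2) hold, and the complier and defier shares match. Movers of kind $(t,t)$ belong to $\mathrm{ex}$, so $\pi_{\rm ex}\le Q(\mathrm{ex})$.

A complier outside $\mathrm{ex}$ has $\Delta=R(W_s)-R(W_{1-s})$, and every complier has $\Delta\ge R(W_s)-1$. Integrating gives $n\le E_Q[\Delta\mathbf 1_{\rm co}]$.

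(b) Draw $X$ from its observed law. Make the unit a stayer in arm $s$ with probability $E[\sigma\mid X]$, and assign it to kind $(t,t')$ in arm $s$ with probability $E[a_{tt'}\mid X]$. These probabilities sum to one because $f_0+f_1=1$.

For a stayer, draw $W_0=W_1$ from the conditional law of $(Y,D)$ given $X$, reweighted by $\sigma$. For kind $(t,t')$, draw $W_s$ and $W_{1-s}$ independently, using the weights $a_{tt'}$ and $b_{tt'}$. By (1) and (2), the observable law is $P$, and $G$ has density $\sigma+\sum b_{tt'}$. Hence Assumption 2 holds.

It remains to fill in the other potential outcomes. For compliers and defiers, one outcome has been drawn for each $d$; assign it to both $Y(d,0)$ and $Y(d,1)$. If $D(0)=D(1)=d$, put $Y(1-d,\cdot)=0$. Finally, flag each complier with probability $e/b_{10}$, evaluated at $(W_{1-s},X)$, and for flagged units reset $Y(1-s,s)=s$.

The reset changes neither state and makes $\Delta=R(W_s)-1$. Only flagged compliers and units of kind $(t,t)$ can belong to $\mathrm{ex}$. The stated relations follow. ∎

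### Proof of Proposition 1

Work on $\{T=t\}$ and omit the subscripts on $f,L,U$ and $\langle\cdot\rangle$. Any plan has $\sigma\le\min(f,U)$. So its total factual mover density lies between $(f-U)_+$ and $f$, and its total counterfactual mover density is at least $(L-f)_+$. Integrating these inequalities and the band in (1) gives (3).

Conversely, assume (3). Put $M=\langle f\rangle-m_{t0}-m_{t1}$ and $M'=M+m_{0t}+m_{1t}$. Then
$$0\le M\le\langle\min(f,U)\rangle,\qquad \langle L\rangle\le M'\le\langle U\rangle.$$
Choose $\sigma$ with $\langle\sigma\rangle=M$ on the polygonal path from $0$ to $\min(f,L)$ to $\min(f,U)$. On the first leg, $\max(\sigma,L)=L$. On the second, $\max(\sigma,L)=\sigma+(L-f)_+$. In both cases (3) gives $\langle\max(\sigma,L)\rangle\le M'$.

We can therefore choose $g$ with $\langle g\rangle=M'$ on the segment from $\max(\sigma,L)$ to $U$. Split $f-\sigma$ into $a_{t0},a_{t1}$ in proportion to $m_{t0},m_{t1}$. Split $g-\sigma$ into $b_{0t},b_{1t}$ in proportion to $m_{0t},m_{1t}$. All weights are measurable in $X$, and with $e=0$ this defines a plan. The remaining claims follow from Lemma 1. ∎

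### Proof of Theorem 1

(a) By Lemma 1, $\Psi(\mu)$ is the infimum of $n-\mu\pi_{\rm co}$ over pairs of plans with $\pi_{\rm df}\le\delta$ and $\pi_{\rm ex}\le\varepsilon$. At each $(Y,D,X)$, the constraints (1) define a nonempty polytope with coordinates at most $1/\rho$. Apply Lemma 2, with multipliers $\lambda_{tt'}$ on $a_{tt'}-b_{tt'}$. In the Lagrangian, $\sigma$ has coefficient zero and the other coefficients are as follows.

| | Factual variables | Counterfactual variables |
|---|---|---|
| $T=1$ | $a_{10}:\ R-\mu+\lambda_{10}$; $\ a_{11}:\ \lambda_{11}$ | $b_{01}:\ \kappa-\lambda_{01}$; $\ b_{11}:\ \eta-\lambda_{11}$ |
| $T=0$ | $a_{01}:\ \lambda_{01}$; $\ a_{00}:\ \lambda_{00}$ | $b_{10}-e:\ -R-\lambda_{10}$; $\ e:\ \eta-1-\lambda_{10}$; $\ b_{00}:\ \eta-\lambda_{00}$ |

Only the sum of the nonnegative variables in each box is constrained, so it is optimal to use the cheapest one. The pointwise problem is thus that of Lemma 3, with $A$ and $B$ the smallest factual and counterfactual coefficients.

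Replacing both $\lambda_{01}$ and $\lambda_{00}$ by their minimum leaves $A$ unchanged and weakly raises $B$. In the supremum we may therefore take $\lambda_{01}=\lambda_{00}=\beta$. With $\alpha=\lambda_{10}$ and $\gamma=\lambda_{11}$, this gives (4).

Since $f_0+f_1=1$, we have $f_s>U_s$ exactly when $f_s>p_{s|X}+c$, and $f_s<L_s$ exactly when $f_s<p_{s|X}-c$. By Lemma 3, the pointwise minimum is
$$\phi f_s+\min\{\psi L_s,\psi U_s\}=E[S_s\mid Y,D,X].\tag{9}$$
This proves (6). Expression (9) is a minimum of functions affine in the multipliers, so it is concave. The claims on refutation and attainment follow from Lemmas 1 and 2.

(b) The inequality $\Psi(\mu)\ge0$ holds exactly when $\tau(Q)\ge\mu$ for all $Q\in\mathcal Q$ with compliers. This identifies the lower endpoint. Replacing $Y$ by $1-Y$ changes the sign of $\tau$ and preserves the assumptions, which gives the upper endpoint.

With $P$ fixed, all restrictions on $Q$ are linear, so $\mathcal Q$ is convex. The ratio $\tau$ is continuous along mixtures of two laws with compliers. Hence $\Theta$ is an interval.

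At $\mu=\tau^{LB}$ we have $0\le\Psi(\mu)\le\inf\Theta-\mu=0$. If $\pi^{LB}>0$, a minimizing law has compliers and attains $\tau^{LB}$. Uniqueness of the root follows from
$$\Psi(\mu-w)\ge\Psi(\mu)+w\pi^{LB},\qquad w\ge0.\tag{10}$$

(c) If $\varepsilon=0$, the budget and (2) force $a_{tt}=b_{tt}=e=0$. Delete these variables before applying Lemma 2. Each box of the table then contains one variable, and its coefficient is given by (7). ∎

### Proof of Theorem 2

Fix $s$ and $x$, and let $H(\alpha,\beta,\kappa)=E[S_s\mid X=x]$ with the costs (7). By (5), the score is linear in $(A,B)$ on each closed sector cut out by the signs of $A$, $B$ and $A+B$. For binary $R$, these three quantities vanish on the lines (8). So for fixed $\kappa$, $H$ is affine on each cell of that arrangement.

Since the model is unrefuted, there is a plan with $a_{tt}=b_{tt}=e=0$. The pointwise minimum (9) is at most the Lagrangian at that plan. By (2), the conditional mean of this Lagrangian does not involve $(\alpha,\beta)$. Thus, for almost every $x$ and every $\kappa$, $H$ is bounded above in $(\alpha,\beta)$. No cell contains a whole line, so the supremum $h(\kappa)$ is attained in $\mathcal I(\mu,\kappa)$.

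Each intersection point is an affine function of $\kappa$. It can pass from one side of a line in (8) to the other only at an isolated value of $\kappa$ where two parallel lines coincide or three nonparallel lines meet. Solving these equations in (8) gives
$$\kappa\in\{-1,\ 0,\ 1,\ \mu-1,\ \mu,\ \mu+1\}.$$
The nonnegative members of this set form $\Lambda(\mu)$.

On each closed interval between consecutive points of $\Lambda(\mu)$, and on the final ray, the value of $H$ at each intersection point is therefore affine in $\kappa$. Their maximum $h$ is convex there. It is also concave, being a partial supremum of a jointly concave function. So $h$ is affine on each of these intervals.

The intervals do not depend on $s$ or $x$, so $V(\mu,\kappa)-\kappa\delta$ is affine on them too. By Theorem 1(c), its supremum over $\kappa\ge0$ is the finite number $\Psi(\mu)$. That supremum must then be attained in $\Lambda(\mu)$. Solving $\Psi(\mu)\ge0$ for $\delta$ gives the frontier. ∎

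### Proof of Theorem 3

Write $r=r_N$. The lexicographic order embeds in the real line. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function satisfies $\Pr(\sup|\widehat F-F|>t)\le2e^{-2Nt^2}$. With $t=r/2$, it gives $\|\widehat P-P\|\le r$ with probability at least $1-\zeta$. The rest of the proof is deterministic on this event.

(a) Let $P_{zx}=P(Z=z,X=x)$. Then
$$\widehat q_x(\widehat p_{1|x}-p_{1|x})=p_{0|x}(\widehat P_{1x}-P_{1x})-p_{1|x}(\widehat P_{0x}-P_{0x}).$$
So $|\widehat p_{1|x}-p_{1|x}|\le r/\widehat q_x$, and every $Q\in\mathcal Q$ belongs to $\widehat{\mathcal Q}$.

(b) Below, $C$ denotes constants depending only on $K$ and $\rho$. Fix $\mu\in[-1,1]$ and take the bounded optimal multipliers of Lemma 4. Take a step function $\tilde k$ as in the definition of $\omega_J$. Construct $\tilde\phi_s,\tilde\psi_s,\tilde S_s$ by using $\tilde k$ in place of $k_1$, and $-\tilde k$ in place of $k_0=-k_1$. These functions are bounded by $C$, and are $C$-Lipschitz in $y$ on each step.

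Every unit in arm $s$ satisfies
$$(\Delta-\mu)\mathbf 1_{\rm co}+\kappa\mathbf 1_{\rm df}+\eta\mathbf 1_{\rm ex}\ \ge\ \tilde\phi_s(W_s,X)+\tilde\psi_s(W_{1-s},X).\tag{11}$$
For a stayer, the right side is nonpositive by Lemma 3. For a mover, it is at most $A(W_s)+B(W_{1-s})$. By (4), this sum is at most $\kappa$ for a defier and at most $\eta$ for kind $(t,t)$. For a complier, it is at most both $R(W_s)-R(W_{1-s})-\mu$ and $R(W_s)-1-\mu+\eta$. This proves (11).

Let $Q\in\widehat{\mathcal Q}$ have observable law $P'$, so that $\|P'-P\|\le2r$. Put $\nu=Q(Z=s\mid W_{1-s},X)$. Since $\widehat q_x\ge q_x/2$, on $\{X=x\}$ we have
$$|\nu-p_{s|x}|\le c+4r/q_x\le c+\rho/2.$$
Thus $\nu\le1-\rho/2$, and $\nu/(1-\nu)$ lies within $16r/(q_x\rho^2)$ of $[l_s,u_s]$. Using $P'(X=x)\le2q_x$,
$$
\begin{aligned}
E_Q[\mathbf 1\{Z=s\}\tilde\psi_s(W_{1-s},X)]&=E_Q\Big[\mathbf 1\{Z\ne s\}\frac{\nu}{1-\nu}\tilde\psi_s(Y,D,X)\Big]\\
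&\ge E_{P'}\big[\mathbf 1\{Z\ne s\}\min\{l_s\tilde\psi_s,u_s\tilde\psi_s\}\big]-Cr.
\end{aligned}
$$
Integrating (11) and using the budgets gives
$$E_Q[(\Delta-\mu)\mathbf 1_{\rm co}]\ge\sum_sE_{P'}[\tilde S_s]-\kappa\delta-\eta\varepsilon-Cr.$$

Along the lexicographic order, $\tilde S_s$ has total variation at most $C(J+1)$. Write it as a difference of monotone functions and integrate over their level sets, which are intervals. This gives $|E_{P'}\tilde S_s-E\tilde S_s|\le C(J+1)r$. Also $|E\tilde S_s-ES_s|\le CP(\tilde k\ne k_1)$. The multipliers are optimal in (6), so optimizing over $\tilde k$ and $J$ yields
$$E_Q[(\Delta-\mu)\mathbf 1_{\rm co}]\ge\Psi(\mu)-w_N\pi^{LB}.$$

Take $\mu=\tau^{LB}-w_N$. If this is below $-1$, there is nothing to prove. Otherwise (10) makes the right side nonnegative, so $\tau(Q)\ge\mu$ whenever $Q$ has compliers. The upper bound follows from the scores for $1-Y$, which obey the same variation bound. ∎

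### Proof of Theorem 4

The set $\mathcal P(Y,X)$ is bounded, because the constraint with $s=z$ gives $\sum_{s'}g_{s'zd}\le1/\rho$. It is nonempty: use only $v=1$ and the constant types $\mathbf t\equiv d$, with $m_{jz}=(p_{s|X}/p_{z|X})P(Z=z,D=d\mid Y,X)$.

Given $Q\in\mathcal Q$, let $m_{jz}$ be the density of $(Y(D(z),z),X)$ restricted to class $j$, with respect to the law of $(Y,X)$. It exists because $Q(Z=z\mid W_z,X)\ge\rho$. Then $m\in\mathcal P(Y,X)$ almost surely, $E[m_{jz}-m_{js}\mid X]=0$, and the class probabilities $E[m_{js}]$ respect both budgets.

If $d$ is linked, $Y(d,Z)$ has density $m_j[d]$ in class $j$. Write
$$\Delta-\mu=Y(d_1,Z)+(1-Y(d_0,Z))-(1+\mu).$$
The first two terms are nonnegative. So the mean of the first line of $\mathcal L$ is at most $E_Q[(\Delta-\mu)\mathbf 1\{\mathbf D\in\mathcal G\}]$.

Conversely, take any measurable $m$ with these properties. Given $X$, draw class $j$ with probability $E[m_{js}\mid X]$. These probabilities sum to one because $\sum_{s,d}g_{ssd}=1$. Draw the outcomes $Y(\mathbf t(z),z)$ using the weights $m_{jz}$, with one independent draw per instrument value if $v=1$, and one per treatment value if $v=0$.

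Set an unlinked $Y(d_1,Z)$ to 0 and an unlinked $Y(d_0,Z)$ to 1. If $v=0$, extend the assigned outcomes to be constant in $z$. Set any remaining outcomes to 0. The resulting law belongs to $\mathcal Q$ and turns the preceding inequality into an equality.

Lemma 2 now gives the formula and attainment. The proof of Theorem 1(b) applies without change. ∎

## Appendix B

The first lemma is the duality principle used above.

**Lemma 2.** *Let $O$ be a random vector that includes $X$. Let $\mathcal P(O)$ be a nonempty, uniformly bounded polytope, defined by a fixed number of linear inequalities with measurable coefficients. Let $h(O)$ be a bounded measurable vector, let $M,G$ be fixed matrices, and let $b$ be a fixed vector. Then*
$$
\begin{aligned}
&\inf\{E[h'm]:m(O)\in\mathcal P(O),\ E[Mm\mid X]=0,\ E[Gm]\le b\}\\
&\qquad=\sup_{\xi\ge0}\Big\{E\Big[\sup_\lambda E\Big[\min_{m\in\mathcal P(O)}(h+M'\lambda+G'\xi)'m\,\Big|\,X\Big]\Big]-\xi'b\Big\}.
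\end{aligned}
$$
*The infimum is attained if the constraints are feasible, and both sides are $+\infty$ otherwise.*

**Proof.** For any measurable cost vector, choosing the first optimal vertex in a fixed enumeration of constraint bases gives a measurable minimizer. So the set $\mathcal M$ of measurable selections of $\mathcal P$ is nonempty, and minimization over $\mathcal M$ can be done pointwise. The set $\mathcal M$ is convex, closed and bounded in $L^2$, hence weakly compact.

Consider the Lagrangian $E[(h+M'\lambda(X)+G'\xi)'m]-\xi'b$, for bounded measurable $\lambda(\cdot)$ and $\xi\ge0$. Its supremum over the multipliers is $E[h'm]$ if $m$ is feasible and $+\infty$ otherwise. By Sion (1958), minimum and supremum can be exchanged for a function that is separately continuous and affine on a product of convex sets, when the minimizing set is compact. This applies with the weak topology on $\mathcal M$ and the supremum norm on the multipliers.

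It remains to move the supremum over $\lambda(\cdot)$ inside the expectation. The conditional mean of the pointwise minimum is continuous in $\lambda$. Its supremum is thus the increasing limit of maxima over the first $i$ points of a countable dense set. Each such maximum is bounded and is attained by a bounded measurable $\lambda(X)$, so monotone convergence applies.

Attainment holds because the feasible set is weakly compact. ∎

The next lemma solves the pointwise problem.

**Lemma 3.** *Let $A,B\in\mathbb R$ and $k\in\{-\infty,0,\infty\}$, and define $\phi,\psi$ by (5). Then $\phi\le A$, $\psi\le B$ and $\phi+\psi\le0$. Suppose also that $f\ge0$ and $0\le L\le U$, with $k=\infty$ if $f>U$, $k=-\infty$ if $f<L$, and $k=0$ otherwise. Then*
$$\min\{Aa+Bb:\ \sigma,a,b\ge0,\ \sigma+a=f,\ L\le\sigma+b\le U\}=\phi f+\min\{\psi L,\psi U\}.$$

**Proof.** If $A+B\le0$, then $(\phi,\psi)=(A,B)$. Otherwise $\phi=-\psi$ is $k$ truncated to $[-B,A]$. The three inequalities follow.

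For fixed $g=\sigma+b$, the objective is $Af+Bg-(A+B)\sigma$, with $0\le\sigma\le\min(f,g)$. If $A+B\le0$, take $\sigma=0$ and minimize over $g\in[L,U]$.

Otherwise take $\sigma=\min(f,g)$. The objective becomes $\max_{v\in[-B,A]}v(f-g)$. Exchanging this maximum with the minimum over $g$ gives
$$\max_{v\in[-B,A]}\{vf-\max(vL,vU)\}.$$
The expression in braces has slope $f-L$ for $v<0$ and slope $f-U$ for $v>0$. It is therefore maximized at $v=\phi$. ∎

The last lemma bounds the optimal multipliers without any strict feasibility condition.

**Lemma 4.** *Suppose Assumption 1 holds, $X$ takes $K$ values, the model is unrefuted and $\mu\in[-1,1]$. Then the suprema in (6) are attained at multipliers bounded by a constant that depends only on $K$.*

**Proof.** Collect $\kappa$, $\eta$ and the triples $(\alpha,\beta,\gamma)$ for all $(s,x)$ in $\theta\in\mathbb R^{6K+2}$. Let $\Gamma(\theta)=\sum_sE[S_s]-\kappa\delta-\eta\varepsilon$. Its supremum over $\kappa,\eta\ge0$ is $\Psi(\mu)<\infty$.

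Consider the affine functions of $\theta$ that appear in (4), their negatives, and zero. At each observation, the weak ordering of these functions determines an affine expression for the score. The difference of any two has the form $v'\theta+b$, with $v\in\mathcal N=\{-2,\dots,2\}^{6K+2}$ and $|b|\le4$.

Given $\theta^0$ with nonnegative prices, let $\Pi$ be the polyhedron defined, for $v\in\mathcal N$, by
$$v'\theta=v'\theta^0\ \text{ if }|v'\theta^0|\le4,\qquad v'\theta\ge4\ \text{ if }v'\theta^0>4.$$
It contains $\theta^0$. Every inequality $v'\theta+b\ge0$ of the above form that holds at $\theta^0$ holds throughout $\Pi$. Hence the prices are nonnegative on $\Pi$, and $\Gamma$ is affine and bounded above there.

Since $\mathcal N$ contains the coordinate vectors and their negatives, $\Pi$ contains no line. So some vertex $\theta^1$ of $\Pi$ satisfies $\Gamma(\theta^1)\ge\Gamma(\theta^0)$. This vertex solves a nonsingular linear system with integer coefficients in $[-2,2]$ and right side in $[-4,4]$. By Cramer's rule, it lies in a cube whose size depends only on $K$. The supremum may thus be restricted to that cube, where it is attained by continuity. ∎
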